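\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}

\title{A Short Proof of the Corrected Error Bound for the\\
Optimal Margin Distribution Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Optimal margin Distribution Machine (ODM) of Zhang and Zhou penalizes
margins on both sides of a target band. Its main theoretical guarantee bounds
the expected error by a sum over the support vectors below the band plus a sum
over those above it. As printed, however, this bound is false whenever the band
has positive width: its right-hand side can be negative. We prove that the
first sum alone bounds the error. This implies the printed bound for a band of
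zero width, and in every case where the second sum has nonnegative expectation.
The proof subtracts two stationarity equations and applies the Cauchy--Schwarz
inequality once, without using duality. The same argument repairs the companion
bound for ODM$^L$, which also fails as printed.
\end{abstract}

\section{Introduction}

The error of a support vector machine (SVM) can be bounded through its support
vectors and their coefficients \citep{Vapnik1995,Jaakkola1999,Joachims2000}.
Such bounds come from leave-one-out analysis, which asks how far the margin of
an example can fall when that example is withheld from training.

Work on boosting \citep{Reyzin2006,Gao2013} moved attention from the smallest
margin to the distribution of all margins. \citet{Zhang2014} carried this view
over to kernel classifiers with a method now called ODM$^L$, and
\citet{Zhang2016} simplified that method to ODM. The main theorem of the latter
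paper, its Theorem~3, is a leave-one-out bound for ODM, and its Theorem~2 is
the counterpart for ODM$^L$. Both are derived by comparing values of a dual
quadratic program. We refer throughout to the arXiv version.

In this paper we replace that derivation by a few lines in the primal. We
cannot prove the main theorem exactly as printed, because it is false for every
half-width $0<D<1$ of the band. We prove it with the contribution of the
support vectors above the band deleted, and with no assumption on the
distribution or the kernel (Theorem~\ref{thm:odm}). The deleted contribution
consists of a nonnegative term, which turns out to be unnecessary, and a credit
of $D$ for each such support vector. No positive credit of any size is valid
(Theorem~\ref{thm:false}). For $D=0$ our statement is stronger than the printed
one. The technique is the standard monotonicity argument for regularized convex
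problems \citep{Bousquet2002,Zhang2003,Okumura2015}. Our contribution is the
resulting short analysis of ODM, the corrected statements, and the
counterexamples.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:form} recalls the two
methods with their printed bounds. Section~\ref{sec:analysis} contains the
proofs and Section~\ref{sec:counter} the counterexamples.
Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:pre}

Let $(x_1,y_1),\dots,(x_m,y_m)$ be i.i.d.\ examples, with $m\ge2$ and
$y_i\in\{+1,-1\}$. Let $\phi$ be a feature mapping into a real Hilbert space,
whose inner product we write as $u^\top v$. Put $z_i=y_i\phi(x_i)$, so that
$\|z_i\|=\|x_i\|$ for the linear kernel. Write $t_+=\max\{t,0\}$.

The risk of a predictor $w$ is $R(w)=\Pr[w^\top z\le0]$, where $z$ comes from a
fresh example. Ties count as errors, so our upper bounds hold under any rule
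for breaking them.

From now on $w$ is the predictor trained on the whole sample, and
$\gamma_i=w^\top z_i$ are its margins. Let $w^i$ be the predictor trained
without example $i$. As in \citet{Zhang2016}, the remaining examples keep their
weights $1/m$ in the objective. Let
\[
\Lc=\bigl|\{i: z_i^\top w^i\le0\}\bigr|
\]
be the number of leave-one-out errors. The $w^i$ have a common distribution,
and $w^i$ is independent of $z_i$. Hence
\begin{equation}\label{eq:loo}
\bar R:=\E[R(w^m)]=\frac{\E[\Lc]}{m}.
\end{equation}
This is the identity of \citet{Luntz1969}. Zhang and Zhou write its left-hand
side as $\E[R(\alpha)]$. As usual for this identity, it is the expected risk
after training on $m-1$ examples.

\section{Formulation}\label{sec:form}

\subsection{ODM}

Let $C_1,C_2>0$ and $0\le D<1$. With the slack variables eliminated, ODM
minimizes the differentiable, strongly convex function
\[
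F(v)=\frac12\|v\|^2+\sum_{j=1}^m\ell(v^\top z_j),\qquad
\ell(t)=\frac{C_1}{m}(1-D-t)_+^2+\frac{C_2}{m}(t-1-D)_+^2 .
\]
(For $D\ge1$ the minimizer is always $0$.) At the minimizer $w$, define
\begin{equation}\label{eq:coef}
\xi_i=(1-D-\gamma_i)_+,\quad \epsilon_i=(\gamma_i-1-D)_+,\quad
\zeta_i=\frac{2C_1}{m}\xi_i,\quad \beta_i=\frac{2C_2}{m}\epsilon_i .
\end{equation}
Then $-\ell'(\gamma_i)=\zeta_i-\beta_i$, and $\nabla F(w)=0$ says that
$w=\sum_j(\zeta_j-\beta_j)z_j$.

The support vectors below and above the band are $I_1=\{i:\zeta_i>0\}$ and
$I_2=\{i:\beta_i>0\}$. Put
\[
T_1=\sum_{i\in I_1}\Bigl[\zeta_i\Bigl(\|z_i\|^2+\frac{m}{2C_1}\Bigr)+D\Bigr],
\qquad
T_2=\sum_{i\in I_2}\beta_i\Bigl(\|z_i\|^2+\frac{m}{2C_2}\Bigr).
\]
Theorem~3 of \citet{Zhang2016} asserts that
\begin{equation}\label{eq:printed}
\bar R\le\frac{\E\bigl[\,T_1+T_2-D|I_2|\,\bigr]}{m}.
\end{equation}

There $\alpha=(\zeta,\beta)$ is defined as the minimizer, over the nonnegative
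orthant, of the strictly convex dual objective
\[
\frac12\Bigl\|\sum_j(\zeta_j-\beta_j)z_j\Bigr\|^2
+\sum_j\Bigl[\frac{m\zeta_j^2}{4C_1}+\frac{m\beta_j^2}{4C_2}
-(1-D)\zeta_j+(1+D)\beta_j\Bigr].
\]
The two definitions agree. At the point \eqref{eq:coef} the partial derivatives
are $\gamma_i+\xi_i-(1-D)$ and $1+D+\epsilon_i-\gamma_i$. They are nonnegative,
and they vanish when $\zeta_i>0$ and $\beta_i>0$, respectively. This check only
matches the notation, and the proof does not use it.

\subsection{ODM$^L$}

Let $\lambda_1,\lambda_2\ge0$ and $C>0$. Put $u_j=z_j-\frac1m\sum_k z_k$ and
$Q=I+\frac{2\lambda_1}{m}\sum_j u_ju_j^\top$. ODM$^L$ minimizes
\[
F_L(v)=\frac12v^\top Qv-\frac{\lambda_2}{m}\sum_j v^\top z_j
+\sum_j\ell_L(v^\top z_j),\qquad \ell_L(t)=\frac Cm(1-t)_+ .
\]
The first term includes the margin variance, and the second rewards the margin
mean. The minimizer $w$ and any dual solution $\alpha$ satisfy the optimality
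conditions
\begin{equation}\label{eq:kkt}
Qw=\sum_j\Bigl(\alpha_j+\frac{\lambda_2}{m}\Bigr)z_j,\qquad
-\alpha_j\in\partial\ell_L(\gamma_j).
\end{equation}
Thus $0\le\alpha_j\le C/m$, with $\alpha_j=C/m$ if $\gamma_j<1$ and
$\alpha_j=0$ if $\gamma_j>1$. Put
\[
h_i=z_i^\top Q^{-1}z_i,\qquad J=\{i:\alpha_i=C/m\},\qquad
T_L=|J|+\sum_{i\notin J}\alpha_ih_i .
\]
Theorem~2 of \citet{Zhang2016} asserts that
\begin{equation}\label{eq:printedL}
\bar R\le\frac{\E[T_L]}{m}.
\end{equation}

\section{Analysis}\label{sec:analysis}

Both methods are handled with one elementary fact.

\begin{lemma}\label{lem}
In a real inner product space, suppose that
$\|d\|^2\le(\zeta-\beta)\langle z,d\rangle$ with $\zeta,\beta\ge0$. Then
$\langle z,d\rangle\le\zeta\|z\|^2$.
\end{lemma}

\begin{proof}
We may assume $\langle z,d\rangle>0$. Then
$\langle z,d\rangle^2\le\|z\|^2\|d\|^2\le\zeta\|z\|^2\langle z,d\rangle$.
\end{proof}

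\begin{theorem}\label{thm:odm}
For ODM, every sample satisfies $\Lc\le T_1$. Consequently
\begin{equation}\label{eq:main}
\bar R\le\frac1m\,\E\Bigl[\,\sum_{i\in I_1}
\zeta_i\Bigl(\|z_i\|^2+\frac{m}{2C_1}\Bigr)+D|I_1|\,\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
The stationarity equations for $w$ and $w^i$ are
\[
w=-\sum_j\ell'(z_j^\top w)\,z_j,\qquad
w^i=-\sum_{j\ne i}\ell'(z_j^\top w^i)\,z_j .
\]
Subtract them and take the inner product with $d=w-w^i$. Since $\ell'$ is
nondecreasing,
\[
\|d\|^2=(\zeta_i-\beta_i)\,z_i^\top d
-\sum_{j\ne i}\bigl(\ell'(z_j^\top w)-\ell'(z_j^\top w^i)\bigr)\,z_j^\top d
\le(\zeta_i-\beta_i)\,z_i^\top d .
\]
Lemma~\ref{lem} gives
\begin{equation}\label{eq:drop}
\gamma_i-z_i^\top w^i\le\zeta_i\|z_i\|^2 .
\end{equation}

If $i$ is a leave-one-out error, then $\gamma_i\le\zeta_i\|z_i\|^2$. By
\eqref{eq:coef},
\[
0<1-D\le\gamma_i+\xi_i\le\zeta_i\Bigl(\|z_i\|^2+\frac{m}{2C_1}\Bigr).
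\]
So $i\in I_1$, and its term in $T_1$ is at least $1$. All terms of $T_1$ are
nonnegative, whence $\Lc\le T_1$. Now apply \eqref{eq:loo}.
\end{proof}

Since $T_2\ge0$, Theorem~\ref{thm:odm} gives \eqref{eq:printed} verbatim for
$D=0$, and gives \eqref{eq:printed} without the term $-D|I_2|$ for every $D$.
It also gives \eqref{eq:printed} whenever $\E[T_2]\ge D\,\E|I_2|$.

The inequality $\Lc\le T_1$ is attained for all parameter values. If the $z_i$
are pairwise orthogonal, then $z_i^\top w^i=0$ for all $i$, so every $i$ is an
error and lies in $I_1$. Moreover $\gamma_i=\zeta_i\|z_i\|^2$, so every term of
$T_1$ equals $1$.

For ODM$^L$, an example also enters the mean and the variance, and deleting it
changes both. The next theorem shows that $T_L$ accounts for the deletion of
the hinge term, and it bounds the cost of the rest.

\begin{theorem}\label{thm:odml}
For ODM$^L$, let $v^i$ minimize $F_L(v)-\ell_L(v^\top z_i)$. Then
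$|\{i:z_i^\top v^i\le0\}|\le T_L$. If $\|z\|\le\rho$ almost surely, then
\[
\bar R\le\frac{\E[T_L]+\lambda_2\rho^2+4\lambda_1(\lambda_2+C)\rho^4}{m}.
\]
\end{theorem}

\begin{proof}
Subtract the optimality condition for $v^i$ from \eqref{eq:kkt} and take the
inner product with $d=w-v^i$. Since $\partial\ell_L$ is monotone,
$d^\top Qd\le\alpha_iz_i^\top d$. Apply Lemma~\ref{lem} with the inner product
defined by $Q$ and the vector $Q^{-1}z_i$. This gives
$z_i^\top d\le\alpha_ih_i$. For $i\notin J$ we have $\gamma_i\ge1$, and
therefore
\begin{equation}\label{eq:frozen}
1\le\alpha_ih_i+z_i^\top v^i .
\end{equation}
The first claim follows.

Deleting example $i$ shifts the mean of the $z_j$ by $-u_i/(m-1)$. As
$\sum_{j\ne i}u_j=-u_i$, it replaces $Q$ by
\[
Q_i=I+\frac{2\lambda_1}{m}\sum_{j\ne i}
\Bigl(u_j+\frac{u_i}{m-1}\Bigr)\Bigl(u_j+\frac{u_i}{m-1}\Bigr)^{\!\top}
=Q-\frac{2\lambda_1}{m-1}u_iu_i^\top .
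\]
Now subtract the optimality conditions for $v^i$ and $w^i$. With $e=v^i-w^i$,
monotonicity gives
\[
\|e\|^2\le e^\top Q_ie\le g_i^\top e,\qquad\text{where}\quad
g_i=\frac{\lambda_2}{m}z_i-\frac{2\lambda_1}{m-1}(u_i^\top v^i)\,u_i .
\]
Hence $\|e\|\le\|g_i\|$. By \eqref{eq:frozen}, each leave-one-out error
$i\notin J$ has $1\le\alpha_ih_i+\rho\|g_i\|$, so
$\Lc\le T_L+\rho\sum_i\|g_i\|$.

Finally, $Q\succeq I$ and the optimality condition for $v^i$ give
$\|v^i\|\le\|Qv^i\|\le(\lambda_2+C)\rho$. Also
$\sum_i\|u_i\|^2\le m\rho^2\le2(m-1)\rho^2$. Thus
$\sum_i\|g_i\|\le\lambda_2\rho+4\lambda_1(\lambda_2+C)\rho^3$, and
\eqref{eq:loo} completes the proof.
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now show that both printed bounds needed correction. The examples use the
linear kernel. They refute the bounds in expectation, whether the risk is
measured after training on $m-1$ or on $m$ examples.

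\subsection{ODM}

\begin{theorem}\label{thm:false}
For every $0<D<1$ and $\kappa>0$, there are a distribution and parameters
$C_1=C_2$ such that
\[
\E\bigl[\,T_1+T_2-\kappa|I_2|\,\bigr]<0
\]
for all sufficiently large $m$. Taking $\kappa=D$ refutes \eqref{eq:printed}.
\end{theorem}

\begin{proof}
Choose
\[
a=\frac{1-D}{2(1+D)},\qquad 0<p<\frac{\kappa}{3+\kappa},\qquad
C_1=C_2=C\ge\frac1{pa^2},\qquad m\ge2C .
\]
Let $y=1$, and let $x\in\mathbb R$ equal $a$ with probability $p$ and $1$
otherwise. Let $k$ count the training instances equal to $a$, and write
$B=T_1+T_2-\kappa|I_2|$.

We have $F'(0)<0$. At $v=2(1+D)$ no margin is below $1-D$, so $F'(v)>0$. Hence
$0<w<2(1+D)$. It follows that all $\xi_j<1-D$, and that the $k$ instances equal
to $a$ belong to $I_1$. Since $m\ge2C$, we have $\zeta_j\le\xi_j$ and
$\beta_j\le\epsilon_j$. Each term of $T_1$ is therefore at most
$2\xi_j+D\le2$, and each term of $T_2$ is at most $2\epsilon_j$.

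1) Suppose $w>1+D$. Then $|I_1|=k$ and $|I_2|=m-k$. Stationarity reads
\[
0<w=\frac{2C}{m}\Bigl(a\sum_{j\in I_1}\xi_j-\sum_{j\in I_2}\epsilon_j\Bigr),
\]
so $\sum_j\epsilon_j\le ak\le k/2$. Thus $B\le3k-\kappa(m-k)$.

2) Suppose $w\le1+D$. Then $I_2$ is empty and $B\le2m$. Moreover,
\[
0\le F'(1+D)=(1+D)\Bigl(1-\frac{2Cka^2}{m}\Bigr),
\]
which forces $k\le pm/2$. By Chebyshev's inequality, this has probability at
most $4/(pm)$.

In both cases $B\le3k-\kappa(m-k)+(2+\kappa)m\,\mathbb I(k\le pm/2)$. Therefore
\begin{equation}\label{eq:neg}
\frac{\E[B]}{m}\le3p-\kappa(1-p)+\frac{4(2+\kappa)}{pm},
\end{equation}
which is negative for large $m$ by the choice of $p$.
\end{proof}

For instance, take $D=\kappa=1/2$ and $C_1=C_2=2^{10}$, which lie in the
parameter grid of the experiments of \citet{Zhang2016}. Then $a=1/6$. With
$p=1/16$ and any $m\ge2048$, \eqref{eq:neg} shows that the right-hand side of
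\eqref{eq:printed} is at most $-13/64$. The classes can be balanced by
replacing $(x,y)$ with $(-x,-y)$ with probability $1/2$, which leaves $z$
unchanged.

The original argument fails when it sums over the support vectors. It argues
that $\beta_i(\|z_i\|^2+m/(2C_2))-D\ge1$ for each misclassified $i\in I_2$, and
then adds this quantity over all of $I_2$. For a correctly classified example
the quantity can be negative. Separately, Lemma~2 of that paper minimizes along
a coordinate without respecting the constraints. For
$f(\alpha)=\alpha^2/2+\alpha$ on $\alpha\ge0$, it would give $1/2\le0$.

\subsection{ODM$^L$}

\begin{theorem}\label{thm:falseL}
For every $m\ge2$, $\lambda_1\ge0$ and $\lambda_2,C>0$, there is a distribution
for which \eqref{eq:printedL} fails.
\end{theorem}

\begin{proof}
Put $\rho^2=2m/\lambda_2$. Let $x$ be uniform on $n$ orthogonal vectors of norm
$\rho$, and let $y$ be an independent fair sign. Every predictor has risk at
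least $1/2$.

If the training instances are distinct, then $w=\frac{\lambda_2}{m}\sum_jz_j$
has all margins equal to $2$. Hence $u_j^\top w=0$ and $Qw=w$, so
\eqref{eq:kkt} holds with $\alpha=0$ and $w$ is the minimizer. Its margins
exceed $1$, so $\alpha=0$ is the only dual solution and $T_L=0$.

A repeated instance occurs with probability at most $m^2/(2n)$. Since
$h_i\le\rho^2$, we always have $T_L\le m+C\rho^2$. Thus $\E[T_L]\to0$ as
$n\to\infty$.
\end{proof}

Here the original argument treats the constraint $\alpha_i=0$ as the deletion
of example $i$. That constraint produces $v^i$, which still depends on $z_i$,
so \eqref{eq:loo} does not apply to it.

\section{Related Work}\label{sec:related}

The only earlier derivation of \eqref{eq:printed} known to us is that of
\citet{Zhang2016}, which follows \citet{Zhang2014}. It constructs the dual,
bounds the gap between two constrained optima from both sides with trial
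points, translates back to the primal, and treats cases by complementary
slackness. \citet{Raginsky2026} give a recent account of this method for the
hard-margin SVM, and trace the resulting bound to Vapnik and Chervonenkis. The
proof of Theorem~\ref{thm:odm} needs none of these steps.

\citet{Jaakkola1999} showed for a class of kernel classifiers that the
leave-one-out margin is at least the training margin minus the example's own
contribution. \citet{Joachims2000} obtained a related estimate for SVMs with a
threshold. Inequality \eqref{eq:drop} is of this type, and the idea of counting
errors through it is theirs.

\citet{Bousquet2002} and \citet{Zhang2003} derived stability of regularized
kernel methods from convexity. Their estimates control the norm of $w-w^i$. In
our notation, the estimate of \citet{Zhang2003} is
$\|w-w^i\|\le|\zeta_i-\beta_i|\,\|z_i\|$. Used alone, it would leave a term for
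$I_2$. Lemma~\ref{lem} keeps the sign, and so shows that deleting a support
vector above the band cannot lower its margin.

\citet{Okumura2015} bound every linear score of a retrained classifier on both
sides, in terms of the gradient of its objective at another point. Inequality
\eqref{eq:drop} can be recovered by specializing their bound, so we do not
claim it as new. Only one side of one score is needed here, and
Lemma~\ref{lem} supplies it directly. None of our proofs relies on the results
discussed in this section.

\section{Conclusions}\label{sec:concl}

The expected error of ODM is controlled by the support vectors below the band
alone, and monotonicity of the derivative of the loss suffices to prove this.
The printed bound follows when the band has zero width. For positive width it
is false, and no fixed positive credit for the support vectors above the band
can be retained. For ODM$^L$ with bounded features, the printed bound becomes
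valid after adding an explicit term of order $1/m$.

\end{document}
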